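\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PPAD}{\textnormal{\textsf{PPAD}}}
\newcommand{\WIND}{\texttt{WIND}}
\newcommand{\BONEQ}{\textnormal{\textsc{BoN-Eq}}}
\newcommand{\POWER}{\textnormal{\textsc{Power}}}

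\title{Where Iterative Best-of-$N$ Ends:\\ An Exact Game and a Sharp Threshold for Convergence and Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative best-of-$N$ (BoN) distillation repeatedly trains a language model on the best of $n$ of its own responses, while anchoring it to a reference model with strength $\beta$. Its limits have been related to win-rate games, but only approximately and only for a noiseless scalar reward. We allow an arbitrary judge and show that the limits are exact equilibria of a win-rate game regularized by a R\'enyi divergence. We then identify a sharp threshold at $\beta=1$. Above it, the iteration converges for every judge, and the limit raises no probability by more than a factor $\beta/(\beta-1)$. Below it, a single reward model with slightly noisy selections prevents convergence, for every step size and almost every initialization. We give a self-play algorithm that nevertheless finds an $\eps$-equilibrium for every $\beta>0$, every pairwise preference model and every random-utility population. It takes $\widetilde O(nL/\eps)$ rounds, where $L$ is logarithmic in the smallest reference probability. For general listwise judges with $n\ge3$, we prove that the problem is \PPAD-complete for every $\beta<1$, whereas it is solvable in polynomial time for $\beta\ge1$.
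\end{abstract}

\tableofcontents

\section{Introduction}

Best-of-$N$ (BoN) sampling improves a large language model (LLM) by drawing several responses and keeping the one a judge likes most \citep{stiennon}. The improved policy can be distilled into the model and the procedure repeated \citep{dong,sessa}. To keep the model from drifting, each round is mixed with a fixed reference policy.

\citet{yang} asked where this iteration goes and how to get there faster. They described its limit through a log-win-rate game, compared that game with the KL-regularized win-rate game of \citet{munos}, and built the win rate dominance (\WIND) algorithm on the comparison. Their analysis of the iteration assumes that the judge maximizes one deterministic reward. Moreover, the comparison is informative only when the regularization $\beta$ is small relative to the reference probability of the best response, which for an LLM is typically exponentially small in the response length.

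Actual judges make mistakes, pool the opinions of many annotators, or are themselves LLMs reading a list of candidates. This leads to the following question:
\begin{center}
\emph{For which judges and which regularization strengths can the limit of iterative BoN be reached,\\ either by the iteration itself or by any efficient algorithm?}
\end{center}

\subsection{Contributions}

Let $n$ be the number of candidates per round, and normalize $\beta$ as in \citet{yang}. Table~\ref{tab} summarizes our answer.

\begin{itemize}
\item We characterize the limits exactly. For every judge, $n$ and $\beta>0$, they are equilibria of a win-rate game regularized by the R\'enyi divergence of order $1+\beta(n-1)$ (Theorem~\ref{thm:game}).

\item We show that $\beta=1$ is the threshold for convergence. For $\beta>1$ the iteration converges linearly for every judge, and its limit obeys a sharp dimension-free density bound (Theorem~\ref{thm:stable}). For every $\beta<1$, noise added to a single reward model can make all equilibria unstable at all step sizes (Theorem~\ref{thm:unstable}). For example, a pairwise judge with a $10\%$ error rate does so for every $\beta\le0.1$.

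\item We design a self-play algorithm that works on both sides of the threshold. It covers all pairwise preferences and all random-utility judges, and its round complexity is nearly linear in the logarithm of the inverse of the smallest reference probability (Theorem~\ref{thm:alg}).

\item We determine the complexity of finding an equilibrium for every pair $(n,\beta)$. The problem is \PPAD-complete if $n\ge3$ and $\beta<1$, and solvable in polynomial time otherwise (Theorem~\ref{thm:dichotomy}). Hardness holds for a uniform reference and a judge that follows one reward model $99\%$ of the time on every list.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $\beta>1$ & $\beta<1$\\
\midrule
Iterative BoN & converges for every judge & can fail for one noisy reward\\
Equilibria: $n=2$, or random utility & polynomial time & polynomial time\\
Equilibria: $n\ge3$, general judge & polynomial time & \PPAD-complete\\
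\bottomrule
\end{tabular}
\caption{Summary of results. At $\beta=1$, equilibria can be found in polynomial time for every judge.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{BoN and its distillation.} A single round of BoN under a scalar reward is well understood \citep{beirami,gui}. Iterated variants were proposed by \citet{dong} and \citet{sessa}. The closest work to ours is \citet{yang}, from which we take the iteration, the parameter $\beta$ and the idea of reading the limit as an equilibrium.

\paragraph{Alignment through games.} Two-player win-rate games were introduced to alignment by \citet{munos} and \citet{swamy}. \citet{cai} study an unregularized multi-player version, and show that random-utility preferences give a convex-concave formulation against product opponents. Lemma~\ref{lm:convex} rests on the same kind of convexity. Our inner loop is an extragradient method \citep{nemirovski} in the regularized form of \citet{cen}. Combining a power regularizer with KL appears in $\chi^2$-preference optimization \citep{huang}. Solving a non-monotone problem by searching along a one-parameter family of tractable games recalls the algorithm of \citet{adsul} for rank-one games.

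\paragraph{Retraining on curated data.} \citet{ferbach} and \citet{zhao} analyze retraining on selected samples when reference data are mixed in arithmetically, and the latter use the Hilbert projective metric. The mixing here is geometric, which gives different fixed points. Our contraction argument for $\beta>1$ is the classical one for order-preserving homogeneous maps \citep{bushell}. Most of our work concerns $\beta<1$, where that argument is unavailable.

\paragraph{Notation.} We write $\Delta_\gY$ for the simplex over a finite set $\gY$ and $[k]=\{1,\dots,k\}$. Products, ratios and powers of vectors are entrywise. The relation $a=e^{\pm\delta}a'$ means $|\log(a/a')|\le\delta$. Since $\pi$ denotes policies, we write $\varpi=3.14159\ldots$. All proofs are in the appendix.

\section{Preliminaries}

\subsection{Judges and win rates}

The iteration acts on each prompt separately, so we fix one prompt. Let $\gY$ be the finite set of responses. Let $p\in\Delta_\gY$ be the reference policy, with $p_{\min}=\min_yp_y>0$. Fix $n\ge2$ and put $m=n-1$.

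A \emph{judge} picks one of $n$ listed responses, possibly at random. Let $J(y;a_1,\dots,a_m)$ be the probability that it picks a given entry $y$ when the other entries are $a_1,\dots,a_m$. Lists are presented in random order, so $J$ is symmetric in the $a_i$ and $\sum_{i=1}^nJ(y_i;y_{-i})=1$. For $x\in\R_{\ge0}^\gY$ define
\[
W_y(x)\coloneqq\sum_{a\in\gY^m}J(y;a)\,x_{a_1}\cdots x_{a_m}.
\]
For a policy $\pi$, the number $W_y(\pi)$ is the \emph{win rate} of $y$ against $m$ independent draws from $\pi$. The BoN policy is $\pi^{(n)}=n\pi W(\pi)$. Each $W_y$ is nondecreasing and homogeneous of degree $m$. For policies $\pi,\sigma$ and $S\subseteq\gY$,
\begin{equation}\label{eq:basic}
\ip{\pi,W(\pi)}=\frac1n,\qquad
\sum_{y\in S}\pi_yW_y(\pi)\ge\frac{\pi(S)^n}{n},\qquad
\norm{W(\pi)-W(\sigma)}_\infty\le m\norm{\pi-\sigma}_1 .
\end{equation}
The second relation holds because the winner lies in $S$ whenever all candidates do. The third follows by coupling the opponents.

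A \emph{random-utility judge} draws an annotator $\omega$, gives each entry $y$ an independent score from a law $Q_{\omega,y}$, and picks the highest score, breaking ties uniformly. This class contains noisy reward models, populations of rankings and mixtures of Plackett--Luce models. When $n=2$, a general judge is an arbitrary, possibly cyclic, pairwise preference model.

\subsection{Iterative BoN}

Fix mixing rates $\alpha_1>0$ and $\alpha_2\ge0$ with $\alpha_1+\alpha_2<1$. From a full-support policy $\pi_0$, iterative BoN performs
\begin{equation}\label{eq:iter}
\pi_{t+1}\propto\big(\pi_t^{(n)}\big)^{\alpha_1}\,\pi_t^{\alpha_2}\,p^{1-\alpha_1-\alpha_2}.
\end{equation}
Define
\[
b\coloneqq\frac{1-\alpha_1-\alpha_2}{\alpha_1},\qquad \beta\coloneqq\frac{b}{n-1}.
\]
This is the $\beta$ of \citet[Theorem~1]{yang}. For fixed $\beta$, the rate $\alpha_1$ acts as a step size.

\begin{definition}[equilibrium]\label{def:eq}
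A policy $\pi$ is an \emph{$\eps$-equilibrium} if there is $\tau>0$ such that
\[
\norm{W(\pi)-\tau\,(\pi/p)^b}_\infty\le\eps .
\]
It is an \emph{equilibrium} if this holds with $\eps=0$, that is, if $\pi\propto p\,W(\pi)^{1/b}$.
\end{definition}

Since $W(\pi)\neq0$ on $\Delta_\gY$, Brouwer's theorem shows that an equilibrium exists. If all win rates are at least $w_{\min}\ge2\eps$, one round of \eqref{eq:iter} changes each probability of an $\eps$-equilibrium by a factor $1\pm O(\eps/w_{\min})$.

\begin{rmk}
For a deterministic reward, \citet{yang} work with $F(y)^{m}$ in place of $W_y(\pi)$, where $F(y)$ is the $\pi$-probability of a reward at most that of $y$. This is exact for atomless reward distributions, but it overcounts ties on a finite set. We use the exact BoN law. With this replacement, Definition~\ref{def:eq} is the equilibrium condition of their log-win-rate game.
\end{rmk}

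\section{An Exact Game-Theoretic View}

We first identify the game behind iterative BoN, and then ask when the iteration solves it.

\subsection{Iterative BoN as R\'enyi-regularized win rate dominance}

For $\sigma\in\Delta_\gY$, let
\[
\gN(\sigma)\coloneqq\Big(\sum_yp_y(\sigma_y/p_y)^{1+b}\Big)^{\frac1{1+b}}=\exp\Big(\frac{b}{1+b}D_{1+b}(\sigma\|p)\Big),
\]
where $D_{1+b}$ is the R\'enyi divergence of order $1+b$. Note that $\ip{\sigma,W(\pi)}$ is the probability that one draw from $\sigma$ beats $n-1$ draws from $\pi$.

\begin{thm}[the exact game]\label{thm:game}
Let the judge, $n\ge2$ and $\beta>0$ be arbitrary.
\begin{enumerate}
\item If \eqref{eq:iter} converges, its limit is an equilibrium. A full-support policy is a fixed point of \eqref{eq:iter} if and only if it is an equilibrium.
\item A policy $\pi$ is an equilibrium if and only if
\begin{equation}\label{eq:renyi}
\pi\in\arg\max_{\sigma\in\Delta_\gY}\ \log\ip{\sigma,W(\pi)}-\frac{b}{1+b}D_{1+b}(\sigma\|p).
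\end{equation}
\item If $\pi$ is an $\eps$-equilibrium, then $\ip{\sigma,W(\pi)}\le\frac1n+2\eps$ for every $\sigma$ with $D_{1+b}(\sigma\|p)\le D_{1+b}(\pi\|p)$.
\end{enumerate}
\end{thm}

For $n=2$, a limit of iterative BoN therefore wins at least half of the time against every policy that is no farther from the reference. This holds at every $\beta$ and for response spaces of every size.

\subsection{Above the threshold: convergence with bounded gain}

For positive vectors, let $d_H(x,x')=\max_y\log(x_y/x'_y)-\min_y\log(x_y/x'_y)$ be the Hilbert projective metric.

\begin{thm}[convergence for $\beta>1$]\label{thm:stable}
Let $\beta>1$ and $N_\beta\coloneqq\beta/(\beta-1)$.
\begin{enumerate}
\item For every judge there is a unique full-support equilibrium $\pi^\star$, and \eqref{eq:iter} converges to it from every full-support $\pi_0$. If $\pi_0=p$, then
\[
d_H(\pi_t,\pi^\star)\le\big(1-\alpha_1m(\beta-1)\big)^t\,\frac{\log(2/p_{\min})}{\beta-1}.
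\]
\item For every judge, $\pi^\star_y\le N_\beta\,p_y$ for all $y$.
\item Suppose the judge maximizes a reward with distinct values. Let $F_k$ and $U_k$ be the masses of the $k$ worst responses under $\pi^\star$ and $p$. Then $\max_k|F_k-U_k^{N_\beta}|\to0$ as $\max_yp_y\to0$. In particular, the constant $N_\beta$ in part~2 is optimal.
\end{enumerate}
\end{thm}

Part~3 says that for a diffuse reference and a noiseless reward, the whole iteration reproduces one round of best-of-$N_\beta$. Part~2 says that no judge and no choice of $n$ gives a larger density ratio. Large departures from the reference thus require $\beta$ close to or below one.

\subsection{Below the threshold: noise destroys convergence}

The \emph{$\nu$-noisy judge} of a reward picks a uniformly random entry with probability $\nu$, and an entry of highest reward otherwise. It is a random-utility judge. A fixed point is \emph{unstable} if the derivative of the map there has an eigenvalue of modulus greater than one.

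\begin{thm}[non-convergence for $\beta<1$]\label{thm:unstable}
Fix $n\ge2$ and $\beta\in(0,1)$. Let $p$ be uniform on $H$ responses with distinct rewards, and use the $\nu$-noisy judge. For every sufficiently small $\nu>0$ and all $H\ge H_0(n,\beta,\nu)$, the following holds for all mixing rates with this $\beta$: every equilibrium is an unstable fixed point of \eqref{eq:iter}, and the iterates fail to converge for Lebesgue-almost every $\pi_0$.

When $n=2$, one may take any $\nu\in(0,1)$ such that
\[
\beta<\frac{\ell^2}{\ell^2+4\varpi^2},\qquad \ell=\log\frac{2-\nu}{\nu}.
\]
\end{thm}

A pairwise judge that reverses $10\%$ of its comparisons has $\nu=0.2$ and $\ell=\log9$, so the condition holds for $\beta\le0.108$. This includes the whole range $\beta\in[0.01,0.1]$ of the noiseless bandit experiment in \citet{yang}. Decreasing the step size does not help.

\section{Finding Equilibria at Every Regularization Strength}

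Theorem~\ref{thm:unstable} calls for a different algorithm when $\beta<1$. Ours has two ingredients: {\bf (i)} a one-parameter family of monotone games that contains the equilibria, and {\bf (ii)} a scalar test that locates an equilibrium within that family.

\subsection{A one-parameter family of monotone games}

Call a judge \emph{convex} if every $W_y$ is convex on $\Delta_\gY$.

\begin{lm}[convex judges]\label{lm:convex}
Every judge with $n=2$ and every random-utility judge is convex. Every convex judge satisfies
\begin{equation}\label{eq:mono}
\ip{\pi-\sigma,\,W(\pi)-W(\sigma)}\le0\qquad\text{for all }\pi,\sigma\in\Delta_\gY .
\end{equation}
\end{lm}

Fix a temperature $\tau>0$ and a small $\kappa>0$. The function $h_\tau(\rho)=\tau\rho^b+\kappa\log\rho$ is an increasing bijection from $(0,\infty)$ to $\R$. Hence each score vector $w\in\R^\gY$ determines a unique policy $\Pi_\tau(w)$ and a unique scalar $\mu_\tau(w)$ with
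\begin{equation}\label{eq:link}
h_\tau\big(\Pi_\tau(w)_y/p_y\big)=w_y-\mu_\tau(w)\qquad\text{for all }y .
\end{equation}
The equation $\pi=\Pi_\tau(W(\pi))$ reads
\[
W(\pi)=\tau(\pi/p)^b+\kappa\log(\pi/p)+\mu\mathbf 1 .
\]
By \eqref{eq:mono} this is a strongly monotone problem for every $\tau$. Apart from the small $\kappa$ term, it differs from Definition~\ref{def:eq} only by the scalar $\mu$. It therefore suffices to tune $\tau$ until $\mu$ vanishes.

\subsection{Algorithm and convergence analysis}

Given $\eps\in(0,1/n]$, set
\begin{equation}\label{eq:params}
\begin{gathered}
L=1+\log\frac1{p_{\min}}+\frac1b\log\frac1\eps,\qquad \kappa=\frac{\eps}{2L},\qquad \Gamma=\frac{2m}{\kappa},\qquad \eta=\frac1\Gamma,\qquad \zeta=\frac1{4\Gamma^3},\\
\tau_0=\frac{p_{\min}^b}{2n},\qquad T=\Big\lceil4\Gamma\log\frac1\zeta\Big\rceil,\qquad K=\Big\lceil\log_2\Big(4\Gamma^2\log\frac1{\tau_0}\Big)\Big\rceil .
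\end{gathered}
\end{equation}
A \emph{round} produces an estimate $\widehat W(\pi)$ with $\|\widehat W(\pi)-W(\pi)\|_\infty\le\zeta$ for one policy $\pi$. One step of \eqref{eq:iter} uses the same vector $W(\pi)$.

\begin{algorithm}[h]
\caption{R\'enyi \WIND}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} reference $p$, exponent $b=\beta(n-1)$, accuracy $\eps$, and the parameters \eqref{eq:params}.
\STATE \textbf{Initialization:} $\tau_{\rm lo}\gets\tau_0$, $\tau_{\rm hi}\gets1$.
\FOR{$k=1,\dots,K$}
\STATE $\tau\gets\sqrt{\tau_{\rm lo}\tau_{\rm hi}}$, \ $w_0\gets0$, \ $\pi_0\gets p$.
\FOR{$t=0,\dots,T-1$}
\STATE $\bar w_t\gets\big(w_t+\eta\widehat W(\pi_t)\big)/(1+\eta)$, \quad $\bar\pi_t\gets\Pi_\tau(\bar w_t)$.
\STATE $w_{t+1}\gets\big(w_t+\eta\widehat W(\bar\pi_t)\big)/(1+\eta)$, \quad $\pi_{t+1}\gets\Pi_\tau(w_{t+1})$.
\ENDFOR
\STATE $\widehat w\gets\widehat W(\pi_T)$. If $\mu_\tau(\widehat w)\ge0$, set $\tau_{\rm lo}\gets\tau$; otherwise set $\tau_{\rm hi}\gets\tau$.
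\ENDFOR
\STATE \textbf{Return} $\widehat\pi=\Pi_\tau(\widehat w)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[convergence of Algorithm~\ref{alg}]\label{thm:alg}
For every convex judge, $n\ge2$, $\beta>0$ and $\eps\in(0,1/n]$, Algorithm~\ref{alg} returns an $\eps$-equilibrium after
\[
K(2T+1)=O\Big(\frac{nL}{\eps}\log^2\frac{nL(1+b)}{\eps}\Big)
\]
rounds. If $J$ can be evaluated on any list, then with probability at least $1-\delta$ all rounds can be implemented using $O\big(\Gamma^6(L+\log(KT/\delta))\big)$ sampled lists of opponents each.
\end{thm}

\begin{rmk}
For an LLM, $\log(1/p_{\min})$ scales with the response length. The numbers of rounds and of sampled responses are then polynomial in that length, with no concentrability coefficient and no factor exponential in $1/\beta$. Like \eqref{eq:iter}, the algorithm operates in policy space: we do not analyze the error of fitting $\Pi_\tau(w)$ with a parametric model.
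\end{rmk}

\section{A Complexity Dichotomy}

Fix $n\ge2$ and a rational $\beta>0$. The input of the problem $\BONEQ(n,\beta)$ consists of a rational reference $p$, the rational table $J$, and an integer $1/\eps$ in unary. The task is to output a rational $\eps$-equilibrium.

\begin{thm}[dichotomy]\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item If $n=2$ or $\beta\ge1$, then $\BONEQ(n,\beta)$ is solvable in polynomial time. For convex judges this holds for all $n$ and $\beta$.
\item If $n\ge3$ and $\beta<1$, then $\BONEQ(n,\beta)$ is \PPAD-complete. For every fixed rational $\xi\in(0,1/2]$, it remains so when $p$ is uniform and, on every list, the judge picks a maximizer of one fixed reward with probability at least $1-\xi$.
\end{enumerate}
\end{thm}

The hard judge occasionally shows a decoy effect: one response is favored because a particular inferior response is also on the list. Such effects let us wire responses into a circuit, and $\beta<1$ makes long wires amplify their signal.

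The main obstacle is that $W$ is order preserving. A circuit alone could therefore carry almost no mass at equilibrium and encode nothing. We prevent this by placing a long ladder of better responses above it. The ladder amplifies the mass below it superlinearly, and this fixes the scale of the circuit in \emph{every} approximate equilibrium.

\section{Conclusion}

The limits of iterative BoN solve a R\'enyi-regularized win-rate game, and $\beta=1$ governs both the convergence of the iteration and the complexity of that game. Below the threshold, self-play with a temperature search still succeeds for pairwise and random-utility judges. For general listwise judges, no polynomial-time method succeeds unless all of \PPAD\ is solvable in polynomial time.

Three questions are left open. Theorem~\ref{thm:unstable} covers almost every initialization but does not single out $\pi_0=p$. We do not determine whether the iteration itself always converges at $\beta=1$. Finally, it would be useful to extend Theorem~\ref{thm:alg} to parametric policies trained by regression.

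\appendix

\section{Proofs}

Throughout, $\rho=\pi/p$ denotes the density of the policy under discussion. Other auxiliary symbols are local to each subsection.

We use one formula repeatedly. Suppose the judge maximizes a reward with distinct values. List the responses by increasing reward, and put $F_k=\sum_{j\le k}x_j$. Breaking ties between identical entries with independent uniform variables gives
\begin{equation}\label{eq:reward}
W_k(x)=\int_0^1(F_{k-1}+sx_k)^m\,ds\ \in\ \big[F_k^m/n,\ F_k^m\big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:game}}

\paragraph{Step 1: limits and fixed points.} Let $a=\alpha_1+\alpha_2$. The update is $\rho_{t+1}\propto\rho_t^aW(\pi_t)^{\alpha_1}$, and $\alpha_1/(1-a)=1/b$. This proves the claim about fixed points. Unrolling the update gives
\[
\rho_t\propto\rho_0^{a^t}\exp\Big(\alpha_1\sum_{i=0}^{t-1}a^i\log W(\pi_{t-1-i})\Big).
\]
Suppose $\pi_t\to\pi$. For each $y$, the numbers $\log W_y(\pi_t)$ are finite, nonpositive and converge to $\log W_y(\pi)\in[-\infty,0]$. If this limit is finite, the sum converges to $\log W_y(\pi)/(1-a)$ by dominated convergence. Otherwise it tends to $-\infty$, since its first term does. So the right side converges to the nonzero vector $W(\pi)^{1/b}$, and $\pi$ is an equilibrium.

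\paragraph{Step 2: equilibria are dominant.} Let $\pi$ be an $\eps$-equilibrium. Pairing the definition with $\pi$ gives $\tau\gN(\pi)^{1+b}\le1/n+\eps$. By H\"older's inequality,
\[
\ip{\sigma,W(\pi)}\le\tau\sum_yp_y\frac{\sigma_y}{p_y}\rho_y^b+\eps\le\tau\gN(\sigma)\gN(\pi)^b+\eps\le\Big(\frac1n+\eps\Big)\frac{\gN(\sigma)}{\gN(\pi)}+\eps .
\]
This proves part~3. With $\eps=0$ it also proves \eqref{eq:renyi}, because equality holds at $\sigma=\pi$.

\paragraph{Step 3: the converse.} Assume \eqref{eq:renyi}. The function
\[
\sigma\mapsto\frac{\gN(\sigma)}{n\gN(\pi)}-\ip{\sigma,W(\pi)}
\]
is nonnegative on $\Delta_\gY$, hence on $\R_{\ge0}^\gY$ by homogeneity, and it vanishes at $\pi$. Its partial derivatives at $\pi$ are $\tau\rho_y^b-W_y(\pi)$, where $\tau=1/(n\gN(\pi)^{1+b})$. They vanish when $\pi_y>0$. When $\pi_y=0$ they are nonnegative and equal to $-W_y(\pi)$, so they vanish as well. \qed

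\subsection{Proof of Theorem~\ref{thm:stable}}

\paragraph{Step 1: contraction.} By \eqref{eq:basic}, $W_y(x)\ge x_y^m/n$. Hence $x\mapsto x^{\alpha_1+\alpha_2}W(x)^{\alpha_1}p^{1-\alpha_1-\alpha_2}$ maps positive vectors to positive vectors. It is order preserving and homogeneous of degree
\[
\vartheta=\alpha_1+\alpha_2+m\alpha_1=1-\alpha_1m(\beta-1)\in(0,1).
\]
If $sx'\le x\le s'x'$, the images thus satisfy the same inequalities with $s^\vartheta$ and $s'^\vartheta$. So \eqref{eq:iter} is a $\vartheta$-contraction of the open simplex, which is complete under $d_H$. Moreover,
\[
d_H(p,\pi_1)\le\alpha_1\log(n/p_{\min}^m)\le\alpha_1m\log(2/p_{\min})\qquad\text{when }\pi_0=p.
\]
Part~1 follows from Banach's theorem.

\paragraph{Step 2: the density bound.} Write $\pi=\pi^\star$ and $W_k=W_k(\pi)$, ordering the responses so that $W_1\le W_2\le\cdots$. Let $F_k=\sum_{j\le k}\pi_j$, and let $V_k$ be the average of $s^m$ over $[F_{k-1},F_k]$. By \eqref{eq:basic},
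\[
E_k\coloneqq\sum_{j\le k}\pi_j(V_j-W_j)\le0,\qquad E_{|\gY|}=0 .
\]
The function $\phi(w)=w^{-1/b}$ is convex. Summation by parts gives
\[
\sum_k\pi_k\big(\phi(V_k)-\phi(W_k)\big)\ge\sum_k\pi_k\phi'(W_k)(V_k-W_k)=\sum_{k<|\gY|}E_k\big(\phi'(W_k)-\phi'(W_{k+1})\big)\ge0 .
\]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\pi_k\phi(V_k)\le\int_{F_{k-1}}^{F_k}s^{-1/\beta}\,ds .
\end{equation}
Hence $\sum_k\pi_k\phi(W_k)\le N_\beta$. The equilibrium equation says that $p_k=\tau^{1/b}\pi_k\phi(W_k)$. Summing over $k$ gives $\tau^{-1/b}\le N_\beta$, and so $\rho_k=(W_k/\tau)^{1/b}\le N_\beta$.

\paragraph{Step 3: a single reward.} Here $W_k=V_k$ by \eqref{eq:reward}, and $\pi_k\le\delta\coloneqq N_\beta\max_yp_y$ by Step~2. For $s\in[F_{k-1},F_k]$ we therefore have $\phi(W_k)\ge F_k^{-1/\beta}\ge(s+\delta)^{-1/\beta}$. Integrating this bound and using \eqref{eq:jensen}, we obtain
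\[
N_\beta\tau^{1/b}\big(F_k^{1/N_\beta}-\delta^{1/N_\beta}\big)\le U_k\le N_\beta\tau^{1/b}F_k^{1/N_\beta}.
\]
Taking $k=|\gY|$ shows that $N_\beta\tau^{1/b}\to1$ as $\delta\to0$, which proves the convergence. The derivative of $u^{N_\beta}$ at $u=1$ is $N_\beta$, so no smaller density bound can hold. \qed

\subsection{Proof of Theorem~\ref{thm:unstable}}

We use the following form of the stable manifold theorem \citep[Theorem~2]{lee}. If a $C^1$ self-map of a manifold has a nonsingular derivative everywhere, then the set of initial points whose orbits converge to an unstable fixed point has measure zero.

Order the responses by reward and let $w(s)=(1-\nu)s^m+\nu/n$. By \eqref{eq:reward}, $W_k=W_k(\pi)$ is the average of $w$ over $[F_{k-1},F_k]$. Since $W_k\in[\nu/n,1]$, every equilibrium has full support and satisfies
\begin{equation}\label{eq:mesh}
\max_k\pi_k\le(n/\nu)^{1/b}/H .
\end{equation}

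\paragraph{Step 1: linearize.} We use $\log\pi$ modulo constants as coordinates on the open simplex. At any point $\pi$, represent a tangent vector by $f$ with $\sum_k\pi_kf_k=0$. The corresponding variation of $F_k$ is $G_k=\sum_{j\le k}\pi_jf_j$, so $G_0=G_H=0$. Let $\gL f$ be the variation of $\log W$. Differentiating $\pi_kW_k=\int_{F_{k-1}}^{F_k}w$ gives
\[
\pi_k(\gL f)_k=u_kG_k+v_kG_{k-1},\qquad u_k=\frac{w(F_k)}{W_k}-1\ge0,\qquad v_k=1-\frac{w(F_{k-1})}{W_k}\in[0,1).
\]
The derivative of \eqref{eq:iter} is $(\alpha_1+\alpha_2)I+\alpha_1\gL$, modulo constants.

For complex $z$ and $c$, the equation $f=z\gL f+c\mathbf 1$ is equivalent to
\[
(1-zu_k)G_k=(1+zv_k)G_{k-1}+c\pi_k\qquad(k\in[H]).
\]
Suppose no factor $1-zu_k$ vanishes. Starting from $G_0=0$, the recursion yields $G_H=c\,\chi_\pi(z)$, where
\[
\chi_\pi(z)=\sum_{k=1}^H\frac{\pi_k}{1-zu_k}\prod_{j>k}\frac{1+zv_j}{1-zu_j}.
\]
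This has two consequences.

First, the derivative is nonsingular at every $\pi$. Indeed, a kernel vector solves the recursion with $z=-\alpha_1/(\alpha_1+\alpha_2)\in[-1,0)$. For such $z$ we have $\chi_\pi(z)>0$, so $c=0$ and then $f=0$.

Second, any zero $z$ of $\chi_\pi$ gives an eigenvector on taking $c=1$. Here $z\neq0$ because $\chi_\pi(0)=1$, and the eigenvalue is
\begin{equation}\label{eq:eig}
\alpha_1+\alpha_2+\alpha_1/z=1+\alpha_1(1/z-b).
\end{equation}
It remains to find a zero with $\mathrm{Re}(1/z)>b$.

\paragraph{Step 2: pass to many responses.} Fix $\nu$. Since $w$ is Lipschitz and bounded away from zero, $u_j,v_j=O(\pi_j)$. Also $(1+u_j)/(1-v_j)=w(F_j)/w(F_{j-1})$. Hence, uniformly for $z$ in a compact set and small $\max_j\pi_j$,
\[
\frac{1+zv_j}{1-zu_j}=\Big(\frac{w(F_j)}{w(F_{j-1})}\Big)^z\exp\big(O(\pi_j^2)\big).
\]
The products telescope, and $\chi_\pi$ becomes a Riemann sum. As $\max_j\pi_j\to0$, we get, uniformly on compact sets,
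\begin{equation}\label{eq:chi}
\chi_\pi(z)\to w(1)^zI_\nu(z),\qquad I_\nu(z)\coloneqq\int_0^1w(s)^{-z}\,ds .
\end{equation}

\paragraph{Step 3: locate a zero of $I_\nu$.} For $n=2$,
\[
I_\nu(z)=\frac{w(1)^{1-z}-w(0)^{1-z}}{(1-\nu)(1-z)},\qquad \frac{w(1)}{w(0)}=\frac{2-\nu}{\nu}=e^\ell .
\]
So $z=1-2\varpi\mathrm i/\ell$ is a zero, and $\mathrm{Re}(1/z)=\ell^2/(\ell^2+4\varpi^2)$. This exceeds $b=\beta$ under the stated condition.

For general $n$, write $w(s)=(1-\nu)(s^m+e^{-m\lambda})$, so that $\lambda\to\infty$ as $\nu\to0$. Put $z=(1-\omega/\lambda)/m$, with $\omega$ in a compact subset of $\mathbb C$. For large $\lambda$, the interval $[0,e^{-\lambda}]$ contributes at most $e^{|\omega|}$ in modulus to $(1-\nu)^zI_\nu(z)$. On the remaining interval, substitute $s=e^{-\lambda t}$ to get
\[
\frac{(1-\nu)^zI_\nu(z)}{\lambda}=\int_0^1e^{-\omega t}\big(1+e^{-m\lambda(1-t)}\big)^{-z}\,dt+O(1/\lambda)\ \longrightarrow\ \int_0^1e^{-\omega t}\,dt ,
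\]
uniformly in $\omega$. The limit is a nonzero entire function that vanishes at $\omega=2\varpi\mathrm i$. By Hurwitz's theorem, $I_\nu$ has zeros $z_\nu\to1/m$ as $\nu\to0$. Since $b=\beta m<m$, we have $\mathrm{Re}(1/z_\nu)>b$ for all small $\nu$.

\paragraph{Step 4: conclude.} Fix such a $\nu$. Choose a closed disc around the zero on which $\mathrm{Re}(1/z)>b$, and on whose boundary $I_\nu\ne0$. By \eqref{eq:mesh}, \eqref{eq:chi} and Rouch\'e's theorem, for all large $H$ and every equilibrium $\pi$, the function $\chi_\pi$ has a zero in this disc. By \eqref{eq:eig}, every equilibrium is unstable for every $\alpha_1$. By Theorem~\ref{thm:game}, any convergent orbit converges to an equilibrium. The stable manifold theorem finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:convex}}

For $n=2$ the map $W$ is linear. For a random-utility judge, condition on the annotator $\omega$, the score $s$ of $y$, and a uniform tie-breaking variable $u$. This gives
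\[
W_y(\pi)=\E\Big[\Big(\sum_a\pi_a\big(Q_{\omega,a}((-\infty,s))+u\,Q_{\omega,a}(\{s\})\big)\Big)^m\Big],
\]
an average of convex functions of $\pi$.

Now let the judge be convex, and let $W'$ be the derivative of $W$ at $\sigma$ in the direction $\pi-\sigma$. Differentiating the first identity in \eqref{eq:basic} gives $\ip{\sigma,W'}=-\ip{\pi-\sigma,W(\sigma)}$. By convexity,
\[
\ip{\sigma,W(\pi)}\ge\frac1n+\ip{\sigma,W'}=\frac2n-\ip{\pi,W(\sigma)}.
\]
By the same identity, this is \eqref{eq:mono}. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

The parameters satisfy $\kappa\le1$ and $\Gamma\ge\max\{8,\ 4/\eps,\ 1+m/\kappa\}$.

\paragraph{Step 1: properties of $\Pi_\tau$.} Let $\gB$ be the Bregman divergence of
\[
\psi(\pi)=\frac{\tau}{1+b}\sum_yp_y\rho_y^{1+b}+\kappa\,\KL(\pi\|p).
\]
By Pinsker's inequality, $\gB(\pi,\pi')\ge\frac\kappa2\norm{\pi-\pi'}_1^2$. By \eqref{eq:link}, $\nabla\psi(\Pi_\tau(w))-w$ is a constant vector. So for $\pi=\Pi_\tau(w)$ and $\pi'=\Pi_\tau(w')$,
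\begin{equation}\label{eq:sym}
\kappa\norm{\pi-\pi'}_1^2\le\gB(\pi,\pi')+\gB(\pi',\pi)=\ip{w-w',\pi-\pi'}.
\end{equation}
Moreover,
\begin{equation}\label{eq:lip}
\norm{\pi-\pi'}_1\le\frac{\norm{w-w'}_\infty}{\kappa},\qquad
\gB(\pi,\pi')\le\frac{\norm{w-w'}_\infty^2}{2\kappa},\qquad
|\mu_\tau(w)-\mu_\tau(w')|\le\norm{w-w'}_\infty .
\end{equation}
The first two bounds follow from \eqref{eq:sym} and the lower bound on $\gB(\pi',\pi)$. If the third failed, one of the two policies would exceed the other in every coordinate.

By Brouwer's theorem there is a policy $\pi^\tau=\Pi_\tau(W(\pi^\tau))$. It is unique by \eqref{eq:mono} and \eqref{eq:sym}. Write $w^\tau=W(\pi^\tau)$ and $\mu(\tau)=\mu_\tau(w^\tau)$.

\paragraph{Step 2: the inner loop converges.} For every $w$,
\[
\gB(\pi^\tau,\Pi_\tau(w))-\gB(\bar\pi_t,\Pi_\tau(w))=\psi(\pi^\tau)-\psi(\bar\pi_t)+\ip{w,\bar\pi_t-\pi^\tau}.
\]
Combine this identity at $w_{t+1}$, $w_t$ and $w^\tau$ with coefficients $1+\eta$, $-1$ and $-\eta$. Writing $\gB_t=\gB(\pi^\tau,\pi_t)$, we get
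\begin{align*}
&(1+\eta)\big(\gB_{t+1}-\gB(\bar\pi_t,\pi_{t+1})\big)-\gB_t+\gB(\bar\pi_t,\pi_t)+\eta\gB(\bar\pi_t,\pi^\tau)\\
&\qquad=\eta\big\langle\widehat W(\bar\pi_t)-W(\pi^\tau),\bar\pi_t-\pi^\tau\big\rangle
\le\eta\zeta\norm{\bar\pi_t-\pi^\tau}_1
\le\eta\gB(\bar\pi_t,\pi^\tau)+\frac{\eta\zeta^2}{2\kappa},
\end{align*}
where the first inequality uses \eqref{eq:mono}. By \eqref{eq:basic}, \eqref{eq:lip} and $\eta=\kappa/(2m)\le1/8$,
\[
(1+\eta)\gB(\bar\pi_t,\pi_{t+1})\le\frac{\eta^2\big(m\norm{\bar\pi_t-\pi_t}_1+2\zeta\big)^2}{2\kappa}
\le\frac\kappa4\norm{\bar\pi_t-\pi_t}_1^2+\frac{4\eta^2\zeta^2}{\kappa}
\le\gB(\bar\pi_t,\pi_t)+\frac{\eta\zeta^2}{2\kappa}.
\]
Adding the two displays gives $(1+\eta)\gB_{t+1}\le\gB_t+\eta\zeta^2/\kappa$.

Since $\Pi_\tau(0)=p$, \eqref{eq:sym} gives $\gB_0\le1$. Hence $\gB_T\le(1+\eta)^{-T}+\zeta^2/\kappa\le2\zeta^2/\kappa$, and so $\norm{\pi_T-\pi^\tau}_1\le2\zeta/\kappa$. It follows that $\norm{\widehat w-w^\tau}_\infty\le(\Gamma+1)\zeta\le1/(2\Gamma^2)$. Using \eqref{eq:basic} and \eqref{eq:lip} once more,
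\begin{equation}\label{eq:inner}
|\mu_\tau(\widehat w)-\mu(\tau)|\le\frac\eps8,\qquad
\norm{W(\Pi_\tau(\widehat w))-\widehat w}_\infty\le\frac{1+m/\kappa}{2\Gamma^2}\le\frac\eps8 .
\end{equation}

\paragraph{Step 3: $\mu(\tau)$ changes sign and varies slowly.} Let $\rho=\pi^\tau/p$. Pairing \eqref{eq:link} with $\pi^\tau$ gives
\[
\mu(\tau)=\frac1n-\tau\sum_yp_y\rho_y^{1+b}-\kappa\,\KL(\pi^\tau\|p).
\]
The sum lies in $[1,p_{\min}^{-b}]$, and $0\le\kappa\,\KL(\pi^\tau\|p)\le\kappa L\le1/(2n)$. Hence $\mu(\tau_0)\ge0>\mu(1)$.

Next let $\tau'<\tau\le1$. Some $y$ has $\rho_y\le1$, so \eqref{eq:link} gives $\mu(\tau)\ge-1$. Therefore $\tau\rho_y^b\le2$ for all $y$: this is clear if $\rho_y\le1$, and follows from \eqref{eq:link} otherwise. The vector $e=(\tau-\tau')\rho^b$ thus satisfies $\norm{e}_\infty\le2\log(\tau/\tau')$, and
\[
\pi^\tau=\Pi_{\tau'}(w^\tau-e),\qquad \mu(\tau)=\mu_{\tau'}(w^\tau-e).
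\]
By \eqref{eq:sym} at $\tau'$ and \eqref{eq:mono}, we have $\|\pi^\tau-\pi^{\tau'}\|_1\le\norm{e}_\infty/\kappa$. Then \eqref{eq:basic} and \eqref{eq:lip} give
\begin{equation}\label{eq:slow}
|\mu(\tau)-\mu(\tau')|\le(1+m/\kappa)\norm{e}_\infty\le2\Gamma\log(\tau/\tau').
\end{equation}

\paragraph{Step 4: put the bounds together.} By Step~3 and \eqref{eq:inner}, the search maintains $\mu(\tau_{\rm lo})\ge-\eps/8$ and $\mu(\tau_{\rm hi})\le\eps/8$. This does not require $\mu$ to be monotone. At termination $\log(\tau_{\rm hi}/\tau_{\rm lo})\le1/(4\Gamma^2)$, so by \eqref{eq:slow} these two values differ by at most $\eps/8$. The last $\tau$ is one of the endpoints, and hence $|\mu(\tau)|\le\eps/4$.

Now let $\rho=\widehat\pi/p$. By \eqref{eq:link} and \eqref{eq:inner},
\[
\big|W_y(\widehat\pi)-\tau\rho_y^b-\kappa\log\rho_y\big|\le\eps/2\qquad\text{for all }y .
\]
Since $\kappa\log\rho_y\le\kappa L=\eps/2$, we get $W_y(\widehat\pi)-\tau\rho_y^b\le\eps$. The lower bound $W_y(\widehat\pi)-\tau\rho_y^b\ge-\eps$ is trivial when $\tau\rho_y^b\le\eps$. Otherwise $\rho_y^b>\eps$, so $\kappa\log\rho_y\ge-\kappa L=-\eps/2$ and the lower bound follows again. Thus $\widehat\pi$ is an $\eps$-equilibrium.

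The round count follows from $\Gamma=4mL/\eps$ and $\log(1/\tau_0)\le(1+b)\Gamma$. For the sampled version, let $\widehat W_y(\pi)$ be the average of $J(y;a)$ over fresh independent lists $a\sim\pi^{\otimes m}$, shared across $y$. Apply Hoeffding's inequality and a union bound over responses and rounds, using $\log|\gY|\le L$. \qed

\subsection{Proof of Theorem~\ref{thm:dichotomy}: upper bounds}

We may assume $\eps\le1/n$.

\paragraph{Convex judges.} Run Algorithm~\ref{alg} with accuracy $\eps/2$. The quantities $\Pi_\tau(w)$ and $\mu_\tau(w)$ can be computed to polynomially many bits by nested scalar bisection. Rounding errors in the win rates and scores are absorbed by the tolerance $\zeta$, and those in the sign test by the slack $\eps/8-1/(2\Gamma^2)$ in \eqref{eq:inner}. Since $\tau\le1$ and $\rho\le1/p_{\min}$, rounding the output to polynomially many bits changes its residual by at most $\eps/2$. By Lemma~\ref{lm:convex}, this case includes $n=2$.

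\paragraph{The case $\beta>1$.} Run \eqref{eq:iter} from $p$ with $\alpha_2=0$, storing log-probabilities. The contraction factor is $\vartheta\le1-(\beta-1)/(\beta+1)$, and rounding errors accumulate by a factor of at most $1/(1-\vartheta)$. If $d_H(\pi,\pi^\star)\le\delta\le1$, then $\pi=e^{\pm\delta}\pi^\star$, so $\pi$ is an $O(\delta)$-equilibrium. Theorem~\ref{thm:stable} now gives a running time polynomial in the input size and in $1/(\beta-1)$.

\paragraph{The case $\beta=1$.} Apply the previous case with $\beta'=1+\eps/2$. Its equilibrium satisfies $\tau^{1/\beta'}\rho^m=W(\pi)^{1/\beta'}$. Since $0\le w^{1/\beta'}-w\le\beta'-1$ on $[0,1]$, this policy is an $(\eps/2)$-equilibrium for $\beta=1$. It suffices to approximate it to within a small constant multiple of $\eps$ in $d_H$.

\paragraph{Membership in \PPAD.} Finding $\pi$ with $\norm{\Phi(\pi)-\pi}_1\le\delta$ is in \PPAD\ for any family of self-maps $\Phi$ of a simplex that are polynomial-time computable and have Lipschitz constants of polynomial bit length \citep[Section~2]{ey}. Choose a positive rational piecewise linear function $\phi$ of polynomial description length with $|\phi(w)^b-w|\le\eps/2$ on $[0,1]$. The map $\Phi(\pi)\propto p\,\phi(W(\pi))$ is of the required kind. If $\norm{\Phi(\pi)-\pi}_1\le\eps/(2m)$, then $\Phi(\pi)$ is an $\eps$-equilibrium by \eqref{eq:basic}. \qed

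\subsection{Proof of Theorem~\ref{thm:dichotomy}: hardness}

We pass through a nonlinear eigenvector problem. Fix a real $g\ge2$. An instance of $\POWER(g)$ is an integer $R\ge2$ in unary and a rational matrix $A\in[1/R,1]^{D\times D}$. A solution is a positive vector $x$ such that, for some $\lambda>0$,
\[
x_u=e^{\pm1/R}\,\lambda\,(Ax)_u^g\qquad\text{for all }u\in[D].
\]
Positive multiples of a solution are again solutions.

\begin{lm}\label{lm:power}
$\POWER(g)$ is \PPAD-hard for every $g\ge2$.
\end{lm}

\begin{proof}
Finding a $(1/d)$-approximate Nash equilibrium of a $d\times d$ bimatrix game with payoffs in $[0,1]$ is \PPAD-hard \citep[Theorem~1.2]{cdt}. Given such a game, map its payoffs to $[1/2,1]$ by $t\mapsto(1+t)/2$. Put
\[
\eps_0=\frac1{4d},\qquad h=\Big\lceil\frac1{\eps_0}\log\frac d{\eps_0}\Big\rceil,\qquad D=2hd,\qquad \iota=\frac{\eps_0^2}{6d},\qquad R=\frac{128Dd^2}{\iota}.
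\]
Split $x$ into blocks $x^{(j)}\in\R^d$, indexed by $j$ modulo $2h$. Let $B_0$ be the row player's matrix, let $B_h$ be the transpose of the column player's matrix, and let $B_j=I$ otherwise. Form the matrix that sends block $j$ to block $j+1$ through $B_j$. Replace its zero entries by $1/R$ to obtain $A$.

Take a solution and rescale it so that $\lambda=1$, which is possible since $g>1$. Let $M_j=\|x^{(j)}\|_\infty$, $M=\max_jM_j$ and $V_j=\|B_jx^{(j)}\|_\infty\in[M_j/2,\,dM_j]$. Then
\begin{equation}\label{eq:block}
x^{(j+1)}_i=e^{\pm1/R}\big((B_jx^{(j)})_i+e_{j,i}\big)^g,\qquad 0\le e_{j,i}\le DM/R .
\end{equation}

We first show that no block is small. From \eqref{eq:block}, $\frac12(M/2)^g\le M\le2(2dM)^g$. Since $g\ge2$, this gives $1/(8d^2)\le M\le8$. Hence $e_{j,i}\le\iota/(16d^2)\le1/(8d)$. If $M_{j+1}\ge1/(8d^2)$, then
\[
dM_j+\frac1{8d}\ge(16d^2)^{-1/g}\ge\frac1{4d},
\]
and so $M_j\ge1/(8d^2)$. Going backwards around the cycle proves this bound for all $j$. In particular, $e_{j,i}\le\iota V_j$.

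Now suppose $(B_jx^{(j)})_i/V_j\le r\le1-\eps_0$. By \eqref{eq:block},
\begin{equation}\label{eq:ratio}
\frac{x_i^{(j+1)}}{M_{j+1}}\le e^{2/R}(r+\iota)^2\le r^2+6\iota\le(1-\eps_0)r+\frac{\eps_0^2}{d}\le1-\eps_0 .
\end{equation}
Normalize $x^{(0)}$ to get the column strategy and $x^{(h)}$ to get the row strategy. If row $i$ is more than $\eps_0$ worse than a best response, then $(B_0x^{(0)})_i/V_0\le1-\eps_0$. Applying \eqref{eq:ratio} $h$ times yields
\[
x_i^{(h)}/M_h\le(1-\eps_0)^h+\eps_0/d\le2\eps_0/d .
\]
Such rows have total probability at most $2\eps_0$. So the row player's regret is at most $2\eps_0$ in the rescaled game, and at most $4\eps_0=1/d$ in the original game. The other half of the cycle gives the same bound for the column player.
\end{proof}

Now fix $n\ge3$, $\beta<1$ and $\xi$. Put $\gamma=1/\beta>1$, so that $1/b=\gamma/m$. Choose an integer $c\ge2$ with $g\coloneqq\gamma^c/m\ge2$. We reduce $\POWER(g)$ to $\BONEQ(n,\beta)$.

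\paragraph{Step 1: the construction.} Given $(A,R)$, put $Q=DR$. We write $s\lesssim s'$, or $s'\gtrsim s$, if $s\le Q^Cs'$ for a constant $C$ that depends only on $n,\beta,\xi$. Let
\[
P=Q^{C_1},\qquad f=P^{-1/(\gamma-1)},\qquad \delta=\frac1{\lceil c\gamma^c(1+\gamma)\rceil R}.
\]
The integer $C_1$ is a large constant, and none of the exponents hidden in $\lesssim$ will depend on it. Next choose $1/\nu$, and then $H$, as constant positive integer powers of $P$ satisfying
\begin{equation}\label{eq:choice}
\nu\le\xi/2,\qquad \nu^{1/m}\le f^{2\gamma^c},\qquad H^{1/(\gamma-1)}\ge\nu^{-1/m}.
\end{equation}

There are two kinds of response \emph{types}. The \emph{circuit} types are the pairs $(j,u)\in[c]\times[D]$, where $j$ is the layer. The \emph{ladder} types are $k\in[H]$. The set $\gY$ contains one response of each ladder type and $H/P$ indistinguishable responses of each circuit type. The reference $p$ is uniform on $\gY$.

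Distinct types have distinct rewards. The ladder lies above the circuit and is increasing in $k$, and layer $j$ lies above layer $j+1$. With probability $\nu$, the judge picks a uniformly random entry. With probability $1-\nu-\xi/2$, it picks an entry of highest reward, breaking ties uniformly. With the remaining probability $\xi/2$ it does the same, with two exceptions:
\begin{itemize}
\item On a list with one entry of type $(j+1,u)$ and $m$ entries of type $(j,u)$, it picks $(j+1,u)$.
\item On a list with one entry of type $(1,u)$, one of type $(c,v)$ and $m-1$ ladder entries, it picks $(1,u)$ with probability $A_{uv}$, and an entry of highest reward otherwise.
\end{itemize}
Finally, take $1/\eps=\lceil2n/(\nu\delta\min\{b,1\})\rceil$. The instance has polynomial size and the form required by the theorem.

\paragraph{Step 2: the equilibrium equations.} Let $\pi$ be any $\eps$-equilibrium. All win rates are at least $\nu/n$, so $\rho_y=e^{\pm\delta}(W_y(\pi)/\tau)^{\gamma/m}$. Sum this relation over the copies of each type. Since $W^{\gamma/m}$ is homogeneous of degree $\gamma\ne1$, a suitable positive multiple $x$ of the vector of type probabilities satisfies
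\begin{equation}\label{eq:system}
x_{j,u}=e^{\pm\delta}\,W_{j,u}(x)^{\gamma/m},\qquad x_k=e^{\pm\delta}\,\frac PH\,W_k(x)^{\gamma/m}.
\end{equation}
Let $X$ be the total mass of $x$, let $\Lambda$ be the mass of the ladder, and let $S_j$ be the mass of layers $j,\dots,c$. Put $F_0=S_1$ and $F_k=F_{k-1}+x_k$. Define the noise level $z=\nu^{1/m}X$, and write $x^{(c)}=(x_{c,v})_{v\in[D]}$.

A circuit entry can win through the uniform choice, through its reward, or through an exception. An entry of layer $j$ wins through its reward only if all its opponents lie in layers $j,\dots,c$. Together with \eqref{eq:reward} for the ladder, this gives
\begin{align}
W_{1,u}(x)&=\tfrac\xi2\,m\Lambda^{m-1}(Ax^{(c)})_u+E_{1,u},\label{eq:first}\\
W_{j+1,u}(x)&=\tfrac\xi2\,x_{j,u}^m+E_{j+1,u},\label{eq:wire}\\
z^m/n&\le E_{j,u}\le S_j^m+z^m,\label{eq:err}\\
F_k^m/(2n)&\le W_k(x)\le F_k^m+z^m.\label{eq:ladder}
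\end{align}
In particular,
\begin{equation}\label{eq:prop}
x_{j,u}\gtrsim z^\gamma,\qquad x_{j+1,u}\gtrsim x_{j,u}^\gamma,\qquad S_{j+1}\lesssim(S_j+z)^\gamma .
\end{equation}
Our goal is to show that the terms $E_{j,u}$ are negligible.

\paragraph{Step 3: the ladder fixes the scale of the circuit.} We claim that
\begin{equation}\label{eq:pin}
S_1\lesssim f\lesssim S_1+z .
\end{equation}
By \eqref{eq:system} and \eqref{eq:ladder}, $F_k-F_{k-1}\gtrsim(P/H)F_k^\gamma$. Hence
\[
P\lesssim\sum_{k=1}^H\frac{F_k-F_{k-1}}{F_k^\gamma}\le\int_{S_1}^\infty s^{-\gamma}\,ds=\frac{S_1^{1-\gamma}}{\gamma-1},
\]
which is the first inequality.

For the second, put $G_k=F_k+z\le2X$. Then $G_k-G_{k-1}\le2(P/H)G_k^\gamma$. If $2(P/H)(2X)^{\gamma-1}\ge1/2$, then $X\gtrsim fH^{1/(\gamma-1)}$, and \eqref{eq:choice} gives $z\gtrsim f$. Otherwise $G_k\le2G_{k-1}$ for every $k$, and so
\[
\frac{G_0^{1-\gamma}-G_H^{1-\gamma}}{\gamma-1}\le\sum_{k=1}^H\frac{G_k-G_{k-1}}{G_{k-1}^\gamma}\le2^{\gamma+1}P .
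\]
Summing \eqref{eq:system} and using $W_y(x)\le X^m$ gives $X\le2(P+cD)X^\gamma$. Thus $G_H^{1-\gamma}\le X^{1-\gamma}\lesssim P$. It follows that $G_0^{1-\gamma}\lesssim P$, that is, $S_1+z\gtrsim f$.

\paragraph{Step 4: the noise is negligible.} By \eqref{eq:pin}, either $z\gtrsim f$ or some circuit type has mass $\gtrsim f$. In both cases, \eqref{eq:prop} gives $\max_vx_{c,v}\gtrsim f^{\gamma^c}$. Hence $(Ax^{(c)})_u\gtrsim f^{\gamma^c}$ for all $u$.

On the other hand, $x_{1,u}\le S_1\lesssim1$, so \eqref{eq:first} gives $\Lambda^{m-1}\lesssim f^{-\gamma^c}$. Here we use $n\ge3$: since $m-1\ge1$, we conclude that $X=\Lambda+S_1\lesssim f^{-\gamma^c}$. By \eqref{eq:choice},
\begin{equation}\label{eq:noise}
z\lesssim f^{\gamma^c}\le f^\gamma=f/P .
\end{equation}
For large $C_1$, \eqref{eq:pin} now gives $S_1\gtrsim f$.

\paragraph{Step 5: the exceptions dominate.} Let $f_j=f^{\gamma^{j-1}}$, so that $f_{j+1}\le f_j/P$. Induction using \eqref{eq:prop}, \eqref{eq:pin} and \eqref{eq:noise} shows that $S_j\lesssim f_j$ for $j\in[c]$. By \eqref{eq:err}, $E_{j,u}\lesssim f_j^m$.

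Since $S_1\gtrsim f$ and $S_2\lesssim f/P$, for large $C_1$ some $u_0$ has $x_{1,u_0}\gtrsim f$. Hence $W_{1,u_0}(x)\gtrsim f^{m/\gamma}$, whereas
\[
E_{1,u}\lesssim f^m=f^{m/\gamma}P^{-m/\gamma}\qquad\text{for all }u .
\]
For large $C_1$, the first term of \eqref{eq:first} is therefore $\gtrsim f^{m/\gamma}$ at $u_0$. That term varies by a factor of at most $R$ across $u$, so the same bound holds for every $u$.

Thus $x_{1,u}\gtrsim f$ for all $u$, and \eqref{eq:prop} gives $x_{j,u}\gtrsim f_j$ for all $j$ and $u$. The ratio of the error term to the first term is consequently $\lesssim P^{-m/\gamma}$ in \eqref{eq:first}, and $\lesssim P^{-m}$ in \eqref{eq:wire}. We fix $C_1$ large enough for all the preceding steps, and so that both ratios are at most $\delta$.

\paragraph{Step 6: decode.} By \eqref{eq:system} and Step~5, there are $\lambda_1,\lambda_2>0$, independent of $u$, such that
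\[
x_{1,u}=e^{\pm(1+\gamma)\delta}\lambda_1(Ax^{(c)})_u^{\gamma/m},\qquad
x_{j+1,u}=e^{\pm(1+\gamma)\delta}\lambda_2\,x_{j,u}^\gamma .
\]
Composing these $c$ relations and using the definition of $\delta$ gives $x_{c,u}=e^{\pm1/R}\lambda(Ax^{(c)})_u^g$ for some $\lambda>0$. So the probabilities that $\pi$ assigns to the types of layer $c$ solve the instance of $\POWER(g)$. Lemma~\ref{lm:power} completes the proof. \qed

\end{document}
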